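# Recovering Centralized Trajectories in Noise-Free Large-Scale Linear Systems: A One-State-per-Agent Distributed Observer Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed observers allow $N$ agents to imitate a centralized state feedback. The cover-based design of Xu, Liu and Shi reduces the local observer dimension, but on unfavorable networks this dimension is still that of the whole plant. This paper shows that one scalar state per agent is enough for an exactly known, noise-free linear plant with independent input channels. We first give a subspace condition that is necessary for distributed controllers of any dimension to approximate the trajectories of a given stabilizing feedback. It holds, in particular, for an observable plant with a strongly connected communication network. Under this condition, a linear periodic design with a common clock and one state per agent is globally exponentially stable. Its trajectory error decays exponentially and is of the order of the period. For linear designs in which each input is computed from the agent's own state, the centralized inputs can also be recovered in $L^2$ exactly when, in addition, each local dimension is at least the rank of the local gain. On a connected undirected network with $N\ge2$ the clock can be removed: a nonlinear time-invariant design with one phase-like state per agent recovers the trajectories semiglobally. Memoryless laws can fail, and linear time-invariant controllers can need $N/2$ states at one agent. Our designs use high gains.

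## I. Introduction

In observer-based distributed control, each agent measures part of the output of a plant, exchanges observer states with its neighbors, and generates part of the input. Standard distributed observers reconstruct the entire plant state at every agent [2], [3], and so does the recent output-feedback design [4]. Reduced-order observers [5] save only the locally measured directions. Functional observers [6] and observer-free controllers [7] are alternatives, but they address estimation and stabilization rather than the reproduction of a prescribed closed loop.

Xu, Liu and Shi [1] asked whether small local observers can still reproduce centralized performance. They cover the network by connected sets of agents and run a distributed observer in each set. Their main result [1, Theorem 4] states that the resulting trajectory approaches the centralized one, uniformly in time, as a gain parameter grows. The centralized gain must be supported on physical neighbors, and convergence to a small ball is established. Each agent stores a copy of every subsystem state in each of its cover sets. Thus the saving disappears when the physical and communication networks differ substantially.

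Two other lines of work approach centralized performance. For locally coupled systems, spatial decay permits truncation of the optimal controller [8]. On networks of polynomial growth, Zhou and Matias [9] obtain in this way a state-feedback design whose local storage is independent of $N$ and polylogarithmic in the inverse tolerance. Miller and Davison [10] obtain near-optimal linear quadratic (LQ) cost with decentralized periodic controllers, for controllable and observable plants whose graph is strongly connected. To our knowledge, the least local dimension compatible with centralized performance has not been determined.

Two difficulties arise when the dimension is pushed down to one. First, an agent must relay the data of many others without destroying the single number that it keeps for itself. Second, sharing this number over time requires a clock, and a time-invariant controller has no spare state in which to keep one.

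This paper makes three contributions, all for noise-free plants with a known model and independent input channels.

1. Under a subspace condition (I), we construct a linear periodic controller with **one state per agent**. It gives global exponential stability and trajectory recovery with an explicit error order (Theorem 2). The centralized gain may be dense, and the network may be directed or disconnected.
2. We prove that (I) is necessary even for nonlinear controllers of any dimension. For linear observers with locally computed inputs, we also determine exactly which dimensions permit recovery of the input and of the optimal LQ cost (Theorem 3).
3. On connected undirected networks with at least two agents, we obtain semiglobal recovery with a **time-invariant** nonlinear controller that still has one state per agent (Theorem 4). It needs no external clock and no synchronized initialization.

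Several ingredients are known. Realizing a state feedback by intersample processing goes back to generalized holds [11] and multirate output controllers [12]. Signaling through the plant appears in [13], [14] and underlies periodic decentralized designs. Costello and Egerstedt [15] showed that scalar nodes with time-varying weights on a connected undirected graph can compute every linear map of positive determinant. Computing through occupied registers and then restoring them is an idea of Ben-Or and Cleve [16]. Saturation is used against peaking, as in [1].

Section II states the problem. Section III constructs the observer, and Section IV analyzes the closed loop. Section V contains examples and lower bounds, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $W^+$ is the pseudoinverse, and $e_a$ is a coordinate vector. The operators $col$ and $diag$ stack blocks vertically and diagonally. The map $\mathrm{sat}_M$ clips each component to $[-M,M]$, and $\mathrm{dz}_M(v)=v-\mathrm{sat}_M(v)$. The letter $c$ denotes positive constants that may change from line to line but do not depend on the frame length $h$ or on initial conditions.

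## II. Problem formulation

### A. Overall objectives

Consider the plant
$$\dot x=Ax+\sum_{i=1}^N B_iu_i,\qquad y_i=C_ix, \tag{1}$$
with $x\in\mathbb R^\nu$ and $u_i\in\mathbb R^{m_i}$. Put $B=[B_1,\dots,B_N]$, $C=col\{C_i\}$ and $u=col\{u_i\}$. The model of [1] is the case in which $\nu=nN$ and $B,C$ are block diagonal. Agent $i$ receives the controller states of the agents in a set $\mathcal C_i$. These sets define a directed communication graph.

A centralized gain $K=col\{K_i\}$ is given. Write $A_c=A+BK$ and $r_i=\operatorname{rank}K_i$. The centralized trajectory is $x_c(t)=e^{A_ct}x(0)$. The trajectory under distributed control from the same $x(0)$ is denoted by $x_r(t)$.

A *general distributed controller* has the form
$$\dot z_i=\mathsf f_i\big(t,z_i,(z_j)_{j\in\mathcal C_i},y_i\big),\qquad u_i=\mathsf g_i\big(t,z_i,(z_j)_{j\in\mathcal C_i},y_i\big), \tag{2}$$
where $z_i\in\mathbb R^{d_i}$. The functions are piecewise continuous in $t$ and locally Lipschitz in the other arguments, locally uniformly in $t$. Our first design belongs to the smaller class
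$$\dot z_i=\sum_{j\in\mathcal C_i\cup\{i\}}F_{ij}(t)z_j+H_i(t)y_i,\qquad u_i=G_i(t)z_i, \tag{3}$$
with smooth periodic gains.

We consider two objectives for a class of controllers.

1. *State recovery:* for every $\varepsilon>0$, some member of the class, with a fixed $z(0)$, gives $\sup_{t\ge0}\|x_r(t)-x_c(t)\|\le\varepsilon$ for all $\|x(0)\|\le1$.
2. *Input recovery:* this member can be chosen so that also $\int_0^\infty\|u-Kx_c\|^2dt\le\varepsilon$ for all $\|x(0)\|\le1$.

The goal is to achieve them with the smallest dimensions $d_i$.

### B. An illustrative example for the target problem

Let $N$ be even, and let the communication graph be the undirected path $1,2,\dots,N$. Take
$$\dot x_i=x_{N+1-i}+u_i,\qquad y_i=x_i,\qquad K_ix=-x_{N+1-i}-x_i. \tag{4}$$
Each agent has one physical neighbor. However, a connected cover set containing agents $1$ and $N$ contains every agent. Hence every local observer in [1] has dimension at least $N$.

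We instead send the required numbers one after another. Suppose that agents $1$ and $2$ hold scalars $z_1,z_2$ and that agent $1$ can measure a number $w$. The updates
$$z_2\leftarrow2z_2-z_1,\qquad z_1\leftarrow z_1+2w,\qquad z_2\leftarrow\tfrac12(z_1+z_2),\qquad z_1\leftarrow z_1-2w$$
add $w$ to $z_2$ and restore $z_1$, whatever the initial contents. Section III realizes such updates in continuous time along arbitrary paths.

We use the following assumptions. The second is needed only for the time-invariant design.

**Assumption 1.** $B$ has full column rank and $A_c$ is Hurwitz.

**Assumption 2.** $N\ge2$, and the communication graph is undirected and connected.

For block diagonal $B$, the rank requirement only removes redundant inputs. Throughout, fix $c_0\ge1$ and $0<\lambda<\mu$ such that $\|e^{A_ct}\|\le c_0e^{-\mu t}$ for $t\ge0$.

The *information graph* has an edge $j\to i$, for $j\ne i$, if $j\in\mathcal C_i$ or $C_ie^{At}B_j\not\equiv0$. The associated symbols are listed below.

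| Symbol | Definition |
|---|---|
| $\mathcal Y_j$ | row space of $col\{C_j,C_jA,\dots,C_jA^{\nu-1}\}$ |
| $\mathcal U_j$ | column space of $[B_j,AB_j,\dots,A^{\nu-1}B_j]$ |
| $\mathcal R_i$ | agents with a path to $i$ in the information graph, including $i$ |
| $\mathcal W_i$ | $\sum_{j\in\mathcal R_i}\mathcal Y_j$ |

**Condition (I).** For every $i$, the rows of $K_i$ belong to $\mathcal W_i$.

If $(C,A)$ is observable and the information graph is strongly connected, then (I) holds for every $K$.

**Remark 1.** In [1], $(A,B)$ is assumed controllable and each isolated subsystem is assumed observable. This does not imply (I). Take two communicating, fully actuated subsystems with local output matrix $[1\ \ 0]$ and
$$A_{11}=A_{22}=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad A_{12}=A_{21}=\begin{bmatrix}0&-1\\0&0\end{bmatrix}.$$
The vector $v=(0,1,0,1)^T$ satisfies $Av=v$ and $Cv=0$. Condition (I) would give $Kv=0$, hence $A_cv=v$, which is impossible for a stabilizing $K$. By Theorem 3, state recovery fails here, so the hypotheses of [1] need to be supplemented. The same theorem shows that (I) holds whenever the design of [1] does achieve state recovery.

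## III. Design of the time-shared distributed observer

### A. Routing through occupied states

Time is divided into *frames* of length $h$. In this section, $t$ is measured from the start of the current frame. Put $\xi=e^{-At}x$. Then $\dot\xi=e^{-At}Bu$, so $\xi$ is constant while $u=0$.

A scalar component of $z=col\{z_i\}$ is called a *cell*, and the letters $a,b$ index cells. A *slot* is an open subinterval of the frame. In each slot we choose a smooth function $\varphi\ge0$ with compact support in the slot and integral one. Gains that are not specified are zero.

A linear map of $(\xi,z)$ is *realized* in a slot if it is the transition map of (1), (3) across that slot, for smooth gains compactly supported there.

**Lemma 1.** Let $a$ be a cell of agent $j$. Each of the following maps can be realized in every slot, with all other variables unchanged.

1. *Read:* $z_a\leftarrow z_a+f\xi$, for any $f\in\mathcal Y_j$. Here $u=0$.
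2. *Write:* $\xi\leftarrow\xi+vz_a$, for any $v\in\mathcal U_j$. Here $u$ is linear in $vz_a$.

*Proof.* Let $W=\int\varphi\,e^{A^Tt}C_j^TC_je^{At}dt$. By analyticity, $\ker W$ is the unobservable subspace of $(C_j,A)$. Thus the row space of $W$ is $\mathcal Y_j$. Since $y_j=C_je^{At}\xi$, the equation
$$\dot z_a=\varphi(t)\,fW^+e^{A^Tt}C_j^Ty_j$$
adds $fW^+W\xi=f\xi$ to $z_a$.

Similarly, $W_1=\int\varphi\,e^{-At}B_jB_j^Te^{-A^Tt}dt$ has range $\mathcal U_j$. The input $u_j=\varphi(t)B_j^Te^{-A^Tt}W_1^+vz_a$ adds $vz_a$ to $\xi$. ∎

Call a map *admissible* if, for every slot and every $\delta>0$, it can be realized with $\|u(t)\|\le\delta(\|\xi\|+\|z\|)$. The right side is evaluated at the start of the slot. Reads are admissible. A finite composition of admissible maps is admissible, because the slot can be subdivided and the values between consecutive maps are fixed linear functions of the initial values.

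**Lemma 2.** Let $j\to i$ be an edge of the information graph, $b$ a cell of $j$, and $a$ a cell of $i$. There is an invertible matrix $S$ with
$$Se_b=e_b+\tfrac12e_a,\qquad Se_{b'}=e_{b'}\quad(b'\ne a,b), \tag{5}$$
such that both maps $(\xi,z)\mapsto(\xi,S^{\pm1}z)$ are admissible.

*Proof.* Suppose first that $j\in\mathcal C_i$. With $u=0$, use
$$\dot z_a=\pm(\ln2)\,\varphi(t)(z_b-z_a). \tag{6}$$
The two signs give $z_a\leftarrow(z_a+z_b)/2$ and its inverse $z_a\leftarrow2z_a-z_b$.

Otherwise $C_ie^{At}B_j\not\equiv0$, so there are $f\in\mathcal Y_i$ and $v\in\mathcal U_j$ with $fv=1$. For $\rho>0$, perform four steps in consecutive slots:
$$\xi\leftarrow\xi+\rho vz_b,\qquad z_a\leftarrow z_a\pm\frac{f\xi}{2\rho},\qquad \xi\leftarrow\xi-\rho vz_b,\qquad z_a\leftarrow z_a\mp\frac{f\xi}{2\rho}.$$
They restore $\xi$ and give $z_a\leftarrow z_a\pm z_b/2$, independently of $\rho$. The cell $z_b$ is constant throughout, and the input is proportional to $\rho z_b$. Taking $\rho$ small proves admissibility. ∎

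We call $S^{\pm1}$ *link operations*.

**Proposition 1.** For every cell $a$ of agent $i$ and every $f\in\mathcal W_i$, the map $(\xi,z)\mapsto(\xi,z+e_af\xi)$ is admissible.

*Proof.* By composition, it suffices to treat $f\in\mathcal Y_j$ with $j\in\mathcal R_i$. If $j=i$, this is a read. Otherwise choose a simple path $j=j_0\to\dots\to j_\ell=i$, and a cell $b_k$ of each agent $j_k$, with $b_\ell=a$. Let $S_k$ be the link operation from $b_{k-1}$ to $b_k$. Put $P_0=I$ and $P_k=S_k\cdots S_1$. By (5) and induction,
$$w_k:=P_ke_{b_0}=\sum_{k'=0}^k2^{-k'}e_{b_{k'}}.$$

Let $\tau(w)$ be the map $z\leftarrow z+wf\xi$. For every real $\alpha$, the map $\tau(\alpha e_{b_0})$ is a read. Hence $\tau(\alpha w_k)=P_k\,\tau(\alpha e_{b_0})\,P_k^{-1}$ is admissible. Finally,
$$\tau(e_a)=\tau(2^\ell w_\ell)\,\tau(-2^\ell w_{\ell-1}).\qquad∎$$

A path with $\ell\ge1$ edges requires two reads and $4\ell-2$ link operations. Loading every cell therefore takes $O(N^2\sum_id_i)$ slots.

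### B. Time-shared distributed observer

Assume (I), and fix any dimensions $d_i\ge1$. Put $R=\max\{1,\max_i\lceil r_i/d_i\rceil\}$. Write $K_i$ as a sum of $r_i$ rank-one matrices with rows in the row space of $K_i$. Divide these into $R$ groups of at most $d_i$ terms. After scaling and padding with zeros,
$$K_i=\frac1R\sum_{p=1}^RG_i^{(p)}L_i^{(p)},\qquad G_i^{(p)}\in\mathbb R^{m_i\times d_i},$$
where the rows of $L_i^{(p)}$ lie in $\mathcal W_i$. Set $G^{(p)}=diag\{G_i^{(p)}\}$, $L^{(p)}=col\{L_i^{(p)}\}$ and $K^{(p)}=G^{(p)}L^{(p)}$. Then
$$K=\frac1R\sum_{p=1}^RK^{(p)}. \tag{7}$$

Let $0<h<1/2$. Starting at time zero, frames of types $p=1,\dots,R$ are repeated cyclically, so the period is $T=Rh$. In a frame of type $p$ the observer has three stages.

**Step 1 (erase), $0<t<h^3/2$.** Use $\dot z_i=(\ln h)\varphi(t)z_i$, which multiplies $z$ by $h$.

**Step 2 (load), $h^3/2<t<h^3$.** Apply Proposition 1 to every cell to realize $z\leftarrow z+L^{(p)}\xi$, with input tolerance $\delta=h$.

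**Step 3 (hold), $h^3<t<h$.** Use $\dot z=0$.

## IV. Distributed control law for large-scale linear systems

### A. Distributed control law

Choose a smooth $\chi:[0,h]\to[0,1]$ that is supported in $(h^3,h-h^3)$ and equals one on $[2h^3,h-2h^3]$. During Step 3, agent $i$ applies
$$u_i=\chi(t)G_i^{(p)}z_i. \tag{8}$$
The only other inputs are the small signaling inputs of Step 2. The resulting controller has the form (3). We write $\sigma(t)=\|x(t)\|+\|z(t)\|$.

### B. Performance of the time-shared distributed observer

**Theorem 1.** Assume (I). Consider a frame of type $p$ starting from $(x_0,z_0)$, with time measured from its start. Then
$$z(t)=L^{(p)}x_0+hz_0,\qquad h^3\le t\le h.$$
Moreover, there is $c_1\ge1$, independent of $h$, such that
$$\begin{aligned}\|u(t)-\chi(t)K^{(p)}x_0\|&\le c_1h(\|x_0\|+\|z_0\|),\qquad 0\le t\le h,\\ \|z(h)\|&\le c_1(\|x_0\|+h\|z_0\|).\end{aligned} \tag{9}$$

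*Proof.* After Step 1, $(\xi,z)=(x_0,hz_0)$. Step 2 adds $L^{(p)}x_0$ to $z$, and Step 3 keeps this value. In Steps 1 and 2 we have $\chi=0$ and $\|u\|\le h(\|x_0\|+\|z_0\|)$. In Step 3, (8) gives $u-\chi K^{(p)}x_0=h\chi G^{(p)}z_0$. Both inequalities follow. ∎

Thus the observer supplies only the functionals needed in the current frame. Its state may be large during loading, but these large values do not appear in the plant input.

### C. Closed-loop performance under the distributed control law

The stability analysis uses only (7) and (9). We state it separately because two further designs will need it.

**Lemma 3.** Let $x$ solve (1) under Assumption 1, and let $z$ be any vector signal. Suppose that (7) holds and that (9) holds in every frame. Then there are $h_0,c>0$ such that, for $h\le h_0$, all $t\ge0$ and all integers $k\ge0$,
$$\|x(t)-e^{A_ct}x(0)\|\le ch\,e^{-\lambda t}\sigma(0),\qquad \|u(t)\|\le c\,e^{-\lambda t}\sigma(0), \tag{10}$$
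$$\sigma(kh)\le c\,e^{-\lambda kh}\sigma(0). \tag{11}$$
The constants depend only on $c_0,c_1,\lambda,\mu,R$ and on bounds for $\|A\|$, $\|B\|$ and $\|K^{(p)}\|$.

*Proof.* Consider one frame, and put $\sigma_0=\|x_0\|+\|z_0\|$. By (9), $\|u\|\le c\sigma_0$. Hence $\|x(t)-x_0\|\le ch\sigma_0$ within the frame, and $\sigma(h)\le c\sigma_0$. Since $\int_0^h\chi=h+O(h^3)$, integration of (1) gives
$$\|x(h)-x_0-h(A+BK^{(p)})x_0\|\le ch^2\sigma_0.$$

Define $\|x\|_*=\sup_{t\ge0}e^{\mu t}\|e^{A_ct}x\|$. Then $\|x\|\le\|x\|_*\le c_0\|x\|$ and $\|e^{A_ct}x\|_*\le e^{-\mu t}\|x\|_*$. Let $x[k],z[k],\sigma[k]$ denote the values at time $kT$. Composing $R$ frames, and using (7) and $e^{A_cT}=I+TA_c+O(h^2)$, we obtain
$$\begin{aligned}\|x[k+1]-e^{A_cT}x[k]\|_*&\le ch^2\sigma[k],\\ \|z[k+1]\|&\le c_1\|x[k]\|_*+ch\,\sigma[k].\end{aligned} \tag{12}$$

Put $V_k=\max\{\|x[k]\|_*,\ \|z[k]\|/(2c_1)\}$ and $\mu'=(\lambda+\mu)/2$. The quantities $V_k$ and $\sigma[k]$ are equivalent, uniformly in $h$. For small $h$, (12) gives
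$$V_{k+1}\le\max\{e^{-\mu T}+ch^2,\ \tfrac12+ch\}\,V_k\le e^{-\mu'T}V_k.$$
Thus $\sigma[k]\le ce^{-\mu'kT}\sigma(0)$. Together with the one-frame estimates, this proves (11) and the input bound.

Summing the first inequality of (12) gives
$$\|x[k]-e^{A_ckT}x(0)\|_*\le ch^2k\,e^{-\mu'(k-1)T}\sigma(0)\le ch\,e^{-\lambda kT}\sigma(0),$$
because $te^{-(\mu'-\lambda)t}$ is bounded. During $[kT,(k+1)T]$, each of the two trajectories moves by at most $che^{-\lambda kT}\sigma(0)$. This proves (10). ∎

**Theorem 2.** Suppose that Assumption 1 and (I) hold. Choose any $d_i\ge1$, for instance $d_1=\dots=d_N=1$. There are $h_0,c>0$ such that, for $h\le h_0$, the observer of Section III-B with the control law (8) has the following properties.

1. The closed loop is globally exponentially stable.
2. For all $x(0)$, $z(0)$ and $t\ge0$,
$$\|x_r(t)-x_c(t)\|\le ch\,e^{-\lambda t}\sigma(0),\qquad \|u(t)\|\le c\,e^{-\lambda t}\sigma(0).$$
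3. If $d_i\ge r_i$ for all $i$, then
$$\int_0^\infty\|u-Kx_c\|^2dt\le ch^2\sigma(0)^2.$$

*Proof.* By Theorem 1, Lemma 3 applies, and it gives 2). For fixed $h$ the closed loop is linear and periodic with bounded coefficients, so (11) gives 1).

In case 3) we have $R=1$ and $K^{(1)}=K$. Consider the frame starting at $kh$. Where $\chi=1$, (9)–(11) give $\|u-Kx_c\|\le che^{-\lambda kh}\sigma(0)$. The rest of the frame has length at most $4h^3$, and there $\|u-Kx_c\|\le ce^{-\lambda kh}\sigma(0)$. The frame therefore contributes at most $ch^3e^{-2\lambda kh}\sigma(0)^2$ to the integral. Summing over $k$ proves 3). ∎

In general, the number of slots and the size of the gains grow with $N$. They remain bounded for uniformly local problems.

**Corollary 1.** Consider a family of systems satisfying Assumption 1. Suppose that there is an integer $D$, independent of $N$, with the following properties.

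1. $\|A\|,\|B\|,\|C\|,\|K\|,m_i\le D$, and $\|e^{A_ct}\|\le De^{-t/D}$.
2. $K_i=\sum_{j\in\mathcal J_i}\sum_{k=0}^DQ_{ijk}C_jA^k$ for some sets $\mathcal J_i$, with $\|Q_{ijk}\|\le D$.
3. For each pair $(i,j)$ with $j\in\mathcal J_i$, a communication path from $j$ to $i$ with at most $D$ edges can be chosen so that each agent lies on at most $D$ chosen paths.

Then, for $\lambda<1/D$, there is a controller (3) with all $d_i=1$ that satisfies Theorem 2, parts 1) and 2). Its constants $h_0,c$, its number of slots per period and, for each $h$, a bound on its local gains are independent of $N$.

*Proof.* Take $R=\max_im_i$. Let $L_i^{(p)}$ be the $p$th row of $K_i$ and let $G_i^{(p)}=Re_p$, with both zero if $p>m_i$.

Each chosen path meets at most $D(D+1)$ others. A greedy coloring therefore divides the paths into at most $D(D+1)+1$ classes of vertex-disjoint paths. Run the constructions of Proposition 1 simultaneously within each class. The number of slots is then bounded in terms of $D$. Only communication links are used, so $u=0$ during loading.

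To read $f=\sum_kq_kC_jA^k$, replace the gain of Lemma 1 by $\sum_k(-1)^k\varphi^{(k)}(t)q_k$, where $\varphi^{(k)}$ is the $k$th derivative. Integration by parts shows that this adds $fx_0+fEx_0$ to the cell, where
$$E=\int\varphi(t)(e^{At}-I)\,dt,\qquad \|E\|\le ch^3.$$

The agents reading in one slot are distinct. By 1) and 2), their stacked rows $f$ thus form a matrix whose norm is bounded in terms of $D$. The link operations in one slot act on disjoint pairs of cells, so their joint norm is at most $3$. Hence the total loading error is at most $ch^3\|x_0\|$, with $c$ depending only on $D$.

Consequently (9) holds uniformly in $N$, and Lemma 3 applies. Loading slots of equal length, with rescaled copies of one function $\varphi$, give the bound on the gains. ∎

### D. Exact conditions for performance recovery

**Theorem 3.** Under Assumption 1, the following statements are equivalent.

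1. Condition (I) holds.
2. Controllers (3) with $d_1=\dots=d_N=1$ achieve state recovery.
3. Controllers (2) of unrestricted dimensions achieve state recovery.

Moreover, controllers (3) with prescribed dimensions $d_i\ge1$ achieve input recovery if and only if (I) holds and $d_i\ge r_i$ for all $i$.

*Proof.* Theorem 2 gives 1)⇒2) and the sufficiency in the last statement. The implication 2)⇒3) is immediate.

Assume 3). Fix $i$ and a unit vector $v$ annihilated by $\mathcal W_i$. For $j\in\mathcal R_i$ we have
$$\mathcal C_j\subset\mathcal R_i,\qquad C_je^{At}v\equiv0,\qquad C_je^{At}B_k\equiv0\quad(k\notin\mathcal R_i).$$
Therefore, both for $x(0)=v$ and for $x(0)=0$, these agents measure $y_j=C_jx'$, where
$$\dot x'=Ax'+\sum_{k\in\mathcal R_i}B_ku_k,\qquad x'(0)=0.$$
This equation and the controllers of $\mathcal R_i$ form a closed system. By uniqueness of solutions, $u_i$ is the same for the two initial states.

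Let $\Pi_i$ be the $i$th block row of a left inverse of $B$. Every solution of (1) satisfies
$$\int_0^tu_i\,d\tau=\Pi_i\Big(x(t)-x(0)-A\int_0^tx\,d\tau\Big).$$
Apply this identity to the distributed and centralized trajectories from $v$ and from $0$. For a controller with recovery error $\varepsilon$, subtraction yields
$$\Big\|\int_0^tK_ie^{A_c\tau}v\,d\tau\Big\|\le2\|\Pi_i\|(1+t\|A\|)\,\varepsilon.$$
The left side does not depend on the controller, so it vanishes for every $t$. Differentiating at $t=0$ gives $K_iv=0$. Since this holds for every $v$ annihilated by $\mathcal W_i$, condition (I) follows.

Finally, suppose that controllers (3) achieve input recovery. Then (I) holds by the preceding argument. Comparing the initial states $\pm x(0)$ and using linearity, we may take $z(0)=0$. Then $u_i(t)=U_i(t)x(0)$, and $\operatorname{rank}U_i(t)\le d_i$ because $u_i=G_i(t)z_i$.

If $d_i<r_i$, let $\varsigma(t)>0$ be the $(d_i+1)$st singular value of $K_ie^{A_ct}$. Summing over the $\nu$ coordinate initial states and using the Eckart–Young theorem for the Frobenius norm, we obtain
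$$\nu\varepsilon\ge\int_0^\infty\|U_i(t)-K_ie^{A_ct}\|_F^2\,dt\ge\int_0^\infty\varsigma(t)^2dt>0.$$
This is impossible for small $\varepsilon$. ∎

**Remark 2.** Let $K$ be optimal for $J=\int_0^\infty(x^TW_xx+u^TW_uu)\,dt$, with positive definite weights and optimal value $J^*$. For every finite-cost trajectory, completion of squares gives
$$J-J^*=\int_0^\infty(u-Kx_r)^TW_u(u-Kx_r)\,dt.$$
Under (I), Theorem 2 therefore gives $J-J^*\le ch^2\sigma(0)^2$ with $d_i=\max\{1,r_i\}$. Conversely, $x_r-x_c$ is the response of the stable system $(A_c,B)$ to $u-Kx_r$. A cost gap that tends to zero uniformly on the unit ball thus implies input recovery. Hence these are the least positive dimensions for LQ cost recovery in the class (3).

### E. Performance recovery without a clock

We now use Assumption 2. The common motion of the agents' scalar states will serve as the clock, and their small differences will carry the data.

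Let $\mathcal L$ be the Laplacian of the communication graph, $\lambda_2>0$ its second smallest eigenvalue, and $\mathcal E_c$ its edge set. For $z\in\mathbb R^N$, let $\tilde z$ be its projection orthogonal to the all-ones vector. Choose a neighbor $\pi(i)$ of every agent $i$.

We first modify the periodic design so that it uses only differences of cells. Assume (I), and take $d_i=1$ and $R=\sum_im_i$. Let $f_p$ be the $p$th row of $K$, and let $i_p$ be the agent that owns the $p$th scalar input. A frame of type $p$ now has four stages.

1. On $(0,h^3/2)$, use $\dot z=\lambda_2^{-1}(\ln h)\varphi(t)\mathcal Lz$. This multiplies $\|\tilde z\|$ by at most $h$.
2. On $(h^3/2,h^3)$, add $f_p\xi$ to $z_{i_p}$ by Proposition 1, along communication paths only. This uses only reads and (6).
3. On $(h^3,h-h^3)$, hold $z$. Set the $p$th input to $R\chi(t)(z_{i_p}-z_{\pi(i_p)})$ and the other inputs to zero.
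4. On $(h-h^3,h)$, use $\dot z=-\kappa\varphi(t)\mathcal Lz$, where $\kappa\ge0$ will be chosen later.

This defines smooth $T$-periodic gains in a controller of the form
$$\dot z_i=H_i(t)y_i+\sum_{j\in\mathcal C_i}\alpha_{ij}(t)(z_j-z_i),\qquad u_i=G_i(t)(z_i-z_{\pi(i)}). \tag{13}$$
The pair $\zeta=col\{x,\tilde z\}$ satisfies a closed linear periodic equation $\dot\zeta=\mathcal A(t)\zeta$.

With $K^{(p)}=Re_pf_p$, identity (7) holds. The proof of Theorem 1 gives (9) with $\tilde z$ in place of $z$. This holds uniformly in $\kappa$, since stage 4 does not increase $\|\tilde z\|$.

Fix $\lambda'\in(\lambda,\mu)$, and now write $\sigma=\|x\|+\|\tilde z\|$. For small $h$, Lemma 3 gives
$$\begin{gathered}\|x(t)-e^{A_ct}x(0)\|\le c_2he^{-\lambda't}\sigma(0),\qquad \|u(t)\|\le c_2e^{-\lambda't}\sigma(0),\\ \sigma(t)\le c_he^{-\lambda't}\sigma(0).\end{gathered} \tag{14}$$
Here $c_2$ is independent of $h$ and $\kappa$. The constant $c_h\ge1$ accounts for the motion inside a frame. It depends on $h$ but not on $\kappa$.

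The time-invariant controller has one real state $s_i$ at agent $i$, and it evaluates the gains of (13) at $s_i$ instead of $t$. With $\Delta_{ij}=(s_j-s_i)/\eta$, it is
$$\begin{aligned}\dot s_i&=1+\eta H_i(s_i)y_i+\sum_{j\in\mathcal C_i}\big[\eta\,\alpha_{ij}(s_i)\,\mathrm{sat}_\Lambda(\Delta_{ij})+\mathrm{dz}_\Lambda(\Delta_{ij})\big],\\ u_i&=\mathrm{sat}_M\big(-G_i(s_i)\Delta_{i\pi(i)}\big).\end{aligned} \tag{15}$$
The closed-loop vector field is locally Lipschitz and has linear growth, so solutions are unique and global.

**Theorem 4.** Suppose that Assumptions 1 and 2 and condition (I) hold. For every $X>0$ and $\varepsilon>0$, there are $M,h,\Lambda,\kappa,\eta>0$ such that every solution of (1), (15) with $\|x(0)\|\le X$ and $\|s(0)\|\le X$ satisfies
$$\|x_r(t)-x_c(t)\|\le\varepsilon e^{-\lambda t},\qquad t\ge0.$$
The differences $s_i-s_j$ also converge to zero exponentially.

*Proof.* All estimates below are uniform over the stated initial conditions.

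*Choice of parameters.* Put $M=c_2(X+2)+1$. Since the inputs are saturated, there is $c_X$, independent of small $h$ and of $\Lambda,\kappa,\eta$, such that
$$\|x_r(t)-x(0)\|+\|x_c(t)-x(0)\|\le c_Xh,\qquad 0\le t\le3T. \tag{16}$$
Fix $h$ so small that (14) holds, $c_Xh\le1$, and
$$e^{3\lambda T}\big(c_0c_X+c_2(X+2)\big)h\le\varepsilon/2. \tag{17}$$
Next put
$$\Lambda=2c_h(X+2)+1,\qquad \omega=\sqrt{\lambda_2/|\mathcal E_c|},\qquad Z=2\Lambda/\omega,$$
and choose $\kappa$ with $e^{-\kappa\lambda_2}Z\le1/2$. Only $\eta$ remains free. Constants in $O(\eta)$ may depend on the parameters already chosen.

Let $\bar s$ be the mean of the entries of $s(0)$, and define $z$ by $s_i=t+\bar s+\eta z_i$. Then $\Delta_{ij}=z_j-z_i$ and
$$\dot z_i=H_i(s_i)y_i+\sum_{j\in\mathcal C_i}\alpha_{ij}(s_i)\,\mathrm{sat}_\Lambda(\Delta_{ij})+\frac1\eta\sum_{j\in\mathcal C_i}\mathrm{dz}_\Lambda(\Delta_{ij}). \tag{18}$$

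*Synchronization.* On $[0,3T]$, the vector formed by the first two terms of (18) has norm at most some $b_1$ independent of $\eta$. The last terms sum to zero over $i$. Hence the mean of $z$ is bounded by $3Tb_1$ on this interval.

Since $\sum_{\mathcal E_c}\Delta_{ij}^2\ge\lambda_2\|\tilde z\|^2$, some edge has $|\Delta_{ij}|\ge\omega\|\tilde z\|$. The product $\Delta\,\mathrm{dz}_\Lambda(\Delta)$ is always nonnegative, and it is at least $\Delta^2/2$ when $|\Delta|\ge2\Lambda$. Thus, whenever $\|\tilde z\|\ge Z$ and $\eta$ is small,
$$\frac12\frac d{dt}\|\tilde z\|^2\le b_1\|\tilde z\|-\frac{\omega^2}{2\eta}\|\tilde z\|^2\le-\frac{\omega^2}{4\eta}\|\tilde z\|^2.$$
It follows that $\|\tilde z(t)\|\le\max\{Z,(X/\eta)e^{-\omega^2t/(4\eta)}\}$ on $[0,3T]$. For small $\eta$ we therefore have $\|\tilde z\|\le Z$ and $s_i=t+\bar s+O(\eta)$ on $[T,3T]$.

Choose $t_1\in[2T,3T)$ with $t_1+\bar s\in T\mathbb Z$. For $t\in(t_1-h^3,t_1)$, the time $t+\bar s$ lies in stage 4. The gains are Lipschitz, so on this interval
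$$H_i(s_i)=O(\eta),\qquad \alpha_{ij}(s_i)=\kappa\varphi(t+\bar s)+O(\eta),$$
where $\varphi$ is the periodically extended function of stage 4. If $1/\eta\ge\kappa\max\varphi$, then (18) and $\mathrm{sat}_\Lambda+\mathrm{dz}_\Lambda=\mathrm{id}$ give
$$\frac12\frac d{dt}\|\tilde z\|^2\le-\kappa\lambda_2\,\varphi(t+\bar s)\|\tilde z\|^2+O(\eta).$$
Consequently $\|\tilde z(t_1)\|^2\le1/4+O(\eta)\le1$. By (16), $\sigma(t_1)\le X+2$. Also $\|z(t_1)\|\le b_2$ for some $b_2$ independent of $\eta$.

*Comparison with the periodic design.* Let $\bar\zeta$ solve $\dot{\bar\zeta}=\mathcal A(t+\bar s)\bar\zeta$ with $\bar\zeta(t_1)=\zeta(t_1)$, and let $\bar x$ be its plant component. This solution starts at the beginning of a period, so (14) applies. Its inputs are bounded by $M-1$, and its cell differences by $\Lambda-1$.

For $\beta>b_2$, let $[t_1,t_2)$ be the maximal interval on which $\|z\|<\beta$ and all saturation arguments lie strictly inside their linear ranges. It is nonempty for small $\eta$. On this interval, (15) coincides with (13), except that the gains of agent $i$ are evaluated at $t+\bar s+\eta z_i$. Hence
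$$\dot\zeta=\big(\mathcal A(t+\bar s)+E(t)\big)\zeta,\qquad \|E(t)\|\le\Gamma\eta\beta,\qquad \|\dot z\|\le\Gamma\|\zeta\|,$$
with $\Gamma$ independent of $\eta$ and $\beta$. By (14) and periodicity, we can enlarge $\Gamma$ so that the transition matrix of $\mathcal A$ from $\tau$ to $t\ge\tau$ has norm at most $\Gamma e^{-\lambda'(t-\tau)}$.

Fix $\beta=b_2+\Gamma^2(X+2)/\lambda+1$, and take $\eta$ with $\Gamma^2\eta\beta\le\lambda'-\lambda$. Variation of constants and Gronwall's inequality give, on $[t_1,t_2)$,
$$\|\zeta(t)\|\le\Gamma(X+2)e^{-\lambda(t-t_1)},\qquad \|\zeta(t)-\bar\zeta(t)\|\le\frac{\Gamma^3(X+2)\eta\beta}{\lambda'-\lambda}\,e^{-\lambda(t-t_1)}. \tag{19}$$
Integrating $\|\dot z\|\le\Gamma\|\zeta\|$ shows that $\|z\|\le\beta-1$. The saturation arguments differ by $O(\eta)$ from the corresponding values along $\bar\zeta$. For small $\eta$ they therefore stay at least $1/2$ inside their limits. By continuity, $t_2=\infty$. In particular, (19) proves the exponential decay of $s_i-s_j$.

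*Recovery.* For $t\le t_1$, the claimed bound follows from (16) and (17). For $t\ge t_1$, write
$$x_r-x_c=(x_r-\bar x)+\big(\bar x-e^{A_c(t-t_1)}x_r(t_1)\big)+e^{A_c(t-t_1)}\big(x_r(t_1)-x_c(t_1)\big).$$
By (19), (14) and (16), its norm is at most
$$\big[O(\eta)+c_2(X+2)h+c_0c_Xh\big]e^{-\lambda(t-t_1)}.$$
Since $t_1<3T$, inequality (17) and a final reduction of $\eta$ complete the proof. ∎

**Remark 3.** The state $s_i$ is a phase and grows like $t$. Only its value modulo $T$ and its differences from the neighboring states enter (15). Unlike (3), the input in (15) also uses the state received from one neighbor. Theorem 4 asserts state recovery only.

## V. Examples

### A. The microgrid system

In the linearized microgrid of [1], subsystem $j$ has an angle and a frequency as its states. The angle is measured, its derivative is the frequency, and a scalar input drives the frequency. The two states are thus $C_jx$ and $C_jAx$, and $r_j\le1$.

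On any connected communication network, (I) therefore holds for every stabilizing gain, including the dense LQ gain. By Theorem 2 and Remark 2, one state per agent recovers the centralized trajectory, input and optimal cost. For the network with $N=47$, the dimensions compare as follows. The first two rows are reported in [1], and the last follows from Theorem 2.

| Design | Local dimension |
|---|---|
| Full-state distributed observer | $94$ |
| Cover-based observer | $4$ to $20$, about $10.8$ on average |
| Time-shared observer | $1$ |

### B. Systems for which memoryless laws fail

**Proposition 2.** If $CB=0$ and $\operatorname{tr}(BK)<0$, then continuously differentiable laws $u=g(t,y)$ do not achieve state recovery, even with access to the whole output $y=Cx$.

*Proof.* The closed-loop divergence is $\operatorname{tr}A+\operatorname{tr}(\partial_yg\,CB)=\operatorname{tr}A$. By Liouville's formula, the time-one flow multiplies the volume of the unit ball by $e^{\operatorname{tr}A}$. With recovery error $\varepsilon$, the image lies in the $\varepsilon$-neighborhood of the ellipsoid produced by $e^{A_c}$. That map multiplies volume by $e^{\operatorname{tr}A+\operatorname{tr}(BK)}<e^{\operatorname{tr}A}$, a contradiction for small $\varepsilon$. ∎

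The hypotheses hold for double integrators with position measurements and any stabilizing $K$. Hence the bound $\max_id_i=1$ in Theorems 2 and 4 cannot be lowered in general.

### C. A system for which linear time-invariant controllers must be large

The following is a standard cut-rank argument; compare [17].

**Proposition 3.** Consider (4) with $N=2k$. Every linear time-invariant controller of the form (2) with recovery error $\varepsilon<1/12$ has $d_k\ge N/2$.

*Proof.* By linearity we may take $z(0)=0$ and write $x_r(t)=\Phi(t)x(0)$. Here $A_c=-I$, so $\|\Phi(t)-e^{-t}I\|\le\varepsilon$. For $s\in[1,2]$, the Laplace transform satisfies $\|\hat\Phi(s)-(s+1)^{-1}I\|\le\varepsilon$.

Let $\mathcal K(s)$ be the controller's transfer matrix. Apart from finitely many $s$, we have $\mathcal K(s)=sI-A-\hat\Phi(s)^{-1}$. A Neumann series then gives
$$\|\mathcal K(s)-K\|=\|\hat\Phi(s)^{-1}-(s+1)I\|\le\frac{9\varepsilon}{1-3\varepsilon}<1.$$
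The lower-left $k\times k$ block of $K$ is orthogonal, so the same block of $\mathcal K(s)$ has rank $k$. The only signal that agents $k+1,\dots,N$ receive from the other controllers is $z_k$. Thus this block factors through $\mathbb R^{d_k}$, and $d_k\ge k$. ∎

Condition (I) holds for (4). Periodic gains or nonlinearity therefore reduce the required dimension from at least $N/2$ to one.

## VI. Conclusions

For a noise-free linear plant with independent input channels, condition (I) decides whether distributed control can reproduce the trajectories of a given stabilizing state feedback. When it can, one state per agent suffices. A linear periodic design achieves this globally. On connected undirected networks with at least two agents, a nonlinear time-invariant design achieves it semiglobally. In the linear class (3), the least positive dimensions for input recovery are $\max\{1,\operatorname{rank}K_i\}$.

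These results concern dynamic order. The gains are designed from an exact model and grow as the tolerance decreases. Outside the setting of Corollary 1, the stored gain schedule may also grow with $N$. Performance under measurement noise, communication delay and limited bandwidth is not addressed here.
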